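\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem,enumerate}
\usepackage[english]{babel}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\core}{\operatorname{cor}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Def}[Lem]{Definition.}
\newtheorem{Rem}[Lem]{Remark.}
\newtheorem{Ex}[Lem]{Example.}
\newenvironment{proof}{\noindent{\bf Proof.}}{\proofend\par\medskip}

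\begin{document}

\begin{center}
{\bfseries\Large Axiomatic characterisation of\\[1mm] maximum likelihood estimators}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\renewcommand{\thefootnote}{}
\footnote{\textit{2020 Mathematics Subject Classifications\/}: 62A01, 62F10, 62E10, 26E60.}
\footnote{\textit{Key words and phrases\/}: maximum likelihood estimator, $Z$-estimator,
characterisation, internality, Gauss's principle, Hellinger distance.}}

\vspace*{-6mm}

\begin{abstract}
We determine which estimators of a real parameter are maximum likelihood estimators.
An estimator maximises the likelihood in some regular unimodal model with a prescribed
dominating measure if and only if it is symmetric, internal and asymptotically idempotent,
and has neither gaps nor sticky points. For continuous estimators on a Euclidean domain,
unimodality need not be assumed. It follows that the measurable $Z$-estimators characterised
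by Barczy and P\'ales are, up to a relabelling of their values, maximum likelihood estimators.
The analogous statement for two parameters is false. We also show, in every dimension, that
a model satisfying Cram\'er's condition is determined by a consistent maximum likelihood
estimator together with one of its distributions.
\end{abstract}

\section{Introduction}\label{S_intro}

The method of maximum likelihood turns a statistical model into an estimator. This paper is
about the opposite direction. We are given a rule that assigns an estimate to every finite
sample, and we ask whether it is the maximum likelihood estimator (MLE) of some model for
independent and identically distributed observations. For a real parameter, the answer is a
short list of properties of the rule itself (Theorem \ref{Thm_main}). We also find out how
much of the model can be recovered from the rule (Theorem \ref{Thm_unique}).

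The question goes back to Gauss \cite{Gau}, who obtained the normal law by asking that the
sample mean be the MLE of a location parameter. Poincar\'e \cite{Poi} dropped the location
structure and arrived at exponential families; see Campbell \cite{Cam} and Bondesson
\cite{Bon} for extensions. Keynes \cite{Key} treated the arithmetic, geometric and harmonic
means and the median; see also Klein and Grottke \cite{KleGro}. Location, scale and other
group families were studied by Teicher \cite{Tei} and many later authors, whose results are
surveyed and unified by Duerinckx et al.\ \cite{DueLeySwa}. These works fix the form of the
estimator or the form of the model in advance. We fix neither.

Huber \cite{Hub} replaced the score in the likelihood equation by a freely chosen function
$\psi$, which leads to the estimating equation $\sum_{i=1}^n\psi(x_i,t)=0$. Its solutions are
called $\psi$-estimators or $Z$-estimators. Barczy and P\'ales \cite{BarPalAx} characterised
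them by three axioms (see Theorem \ref{Thm_BP}). That result does not produce a model. One can
integrate $\psi$ in $t$ and exponentiate, but the total mass of the resulting function
generally depends on $t$, and dividing by the mass changes the estimator. We use instead the
fact that the estimator is unchanged when $\psi$ is multiplied by a positive function of $t$.
Accordingly, we look for densities of the form
\begin{equation}\label{eq_form}
  p(x,t)=p_0(x)\exp\bigg(\int_\tau^t\psi(x,s)\dd W(s)\bigg),
\end{equation}
where $p_0$ is a prescribed density and $W$ is an unknown continuous, strictly increasing
function. The requirement that every $p(\cdot,t)$ have mass one is a nonlinear Volterra
equation of the first kind for $W$, and we solve it on the whole parameter interval.

For smooth $\psi$, the differential equation behind \eqref{eq_form} is known. It describes a
curve of distributions that crosses the level sets of the estimator orthogonally in the Fisher
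metric, which is the geometric form of efficiency (see Amari \cite{Ama}). Up to
parametrisation, such a curve is a universal least favourable submodel in the sense of van der
Laan and Gruber \cite{LaaGru}, and their construction is the closest earlier one to ours.
However, the axioms give no differentiability, and a characterisation needs a curve that
reaches every parameter value. Our existence proof therefore rests on monotonicity and
compactness.

We now fix the notation. The set of positive integers is $\NN$, and the words increasing and
decreasing are meant in the weak sense. Let $(X,\cX,\mu)$ be a $\sigma$-finite measure space
with $\mu(X)>0$. Unless stated otherwise, $\Theta$ is a nonempty open interval of $\RR$, and
$\overline\Theta$ is its closure in $[-\infty,\infty]$. A \emph{sample} is an element
$\bx=(x_1,\ldots,x_n)$ of $\bigcup_{n\in\NN}X^n$. We write $\bx\oplus\by$ for the
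concatenation of two samples and $k\bx$ for the concatenation of $k$ copies of $\bx$. For
$f:X\to\RR$ and $\psi:X\times\Theta\to\RR$, we put
\[
  f_\bx:=\sum_{i=1}^n f(x_i),\qquad \psi_\bx(t):=\sum_{i=1}^n\psi(x_i,t).
\]

\begin{Def}\label{Def_est}
An \emph{estimator} is a map $M:\bigcup_{n\in\NN}X^n\to\overline\Theta$ whose restriction
$M_n$ to $X^n$ is measurable for each $n$. It is called
\begin{itemize}\itemsep=0pt
\item[(a)] \emph{symmetric} if $M(\bx)$ does not depend on the order of the entries of $\bx$;
\item[(b)] \emph{internal} if
 $\min(M(\bx),M(\by))\leq M(\bx\oplus\by)\leq\max(M(\bx),M(\by))$ for all samples $\bx,\by$;
\item[(b$^*$)] \emph{strictly internal} if it is internal and both inequalities are strict
 whenever $M(\bx)\neq M(\by)$ and $M(\bx\oplus\by)\in\Theta$;
\item[(c)] \emph{asymptotically idempotent} if $M(n\bx\oplus y)\to M(\bx)$ as $n\to\infty$ for
 all samples $\bx$ and all $y\in X$.
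\end{itemize}
\end{Def}

The endpoints of $\Theta$ are allowed as values so that models such as the Bernoulli and
Poisson families are covered. For $\Theta$-valued maps, these are the axioms of the following
result (\cite[Theorems 2.6 and 3.1]{BarPalAx}).

\begin{Thm}[Barczy and P\'ales]\label{Thm_BP}
Let $M$ take its values in $\Theta$, and suppose that $M_1(X)$ has the same infimum and
supremum as $\Theta$. Then $M$ satisfies {\rm(a), (b)} and {\rm(c)} if and only if there is a
function $\psi:X\times\Theta\to\RR$ such that, for every sample $\bx$ and $t\in\Theta$,
\begin{equation}\label{eq_sign}
  \psi_\bx(t)>0\quad\text{if } t<M(\bx),\qquad\qquad \psi_\bx(t)<0\quad\text{if } t>M(\bx).
\end{equation}
It satisfies {\rm(a), (b$^*$)} and {\rm(c)} if and only if such a $\psi$ can be chosen
continuous in its second variable.
\end{Thm}

In the first case $M$ is called a generalized $\psi$-estimator, and in the second a
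$Z$-estimator. Next we describe the models to be considered. A \emph{scale} is a continuous,
strictly increasing function $W:\Theta\to\RR$. Both the axioms and the method of maximum
likelihood are invariant under a change of scale, so we ask for smoothness only in some scale.

\begin{Def}\label{Def_model}
A \emph{model} is a function $p:X\times\Theta\to(0,\infty)$ such that $p(\cdot,t)$ is the
$\mu$-density of a probability measure $P_t$ for each $t\in\Theta$. We put $\ell:=\ln p$. Let
$W$ be a scale. We say that the model
\begin{enumerate}[(i)]\itemsep=0pt
\item is \emph{unimodal with MLE $M$} if, for every sample $\bx$, the log-likelihood
 $\ell_\bx$ is strictly increasing on $\{t\in\Theta:t\leq M(\bx)\}$ and strictly decreasing on
 $\{t\in\Theta:t\geq M(\bx)\}$;
\item is \emph{regular} in the scale $W$ if it is differentiable in quadratic mean with
 positive Fisher information, that is, for each $t\in\Theta$ there is a nonzero
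 $S\in L^2(P_t)$, the \emph{score} at $t$, such that
 \begin{equation}\label{eq_dqm}
   \frac{\sqrt{p(\cdot,s)/p(\cdot,t)}-1}{W(s)-W(t)}\to\frac S2
   \qquad\text{in $L^2(P_t)$ as $s\to t$;}
 \end{equation}
\item is \emph{log-concave} in the scale $W$ if $\ell(x,W^{-1}(\cdot))$ is concave for every
 $x\in X$;
\item satisfies \emph{Cram\'er's condition} in the scale $W$ if, with
 $\varrho(s,s'):=|W(s)-W(s')|$, each $t\in\Theta$ has an open neighbourhood $U$ such that
 \begin{equation}\label{eq_cramer}
   |\ell(x,s)-\ell(x,s')|\leq G(x)\varrho(s,s'),\qquad x\in X,\;\; s,s'\in U,
 \end{equation}
 where $G:X\to[0,\infty)$ is measurable and $\int e^{\varepsilon G}\dd P_t<\infty$ for some
 $\varepsilon>0$.
\end{enumerate}
A model is called regular if it is regular in some scale.
\end{Def}

Section \ref{S_exist} solves the equation for $W$ in \eqref{eq_form}. Section \ref{S_char}
contains the main characterisation theorem. In Section \ref{S_smooth}, we treat roots of
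likelihood equations, deduce that $Z$-estimators are MLEs, and remove the unimodality
assumption for continuous estimators. An example there shows that it is essential to have a
single parameter. Section \ref{S_unique} contains the uniqueness theorem, which holds for any
number of parameters.

\section{Existence theorem for models with a given estimating function}\label{S_exist}

In this section the function $\psi$ is given, and we construct the model. The estimating
equation is not required to have a unique solution.

\begin{Def}\label{Def_proper}
Let $\psi:X\times\Theta\to\RR$ be measurable in its first variable, and decreasing and
right-continuous in its second. We call $\psi$ \emph{proper} if, for all $s,t\in\Theta$ with
$s<t$,
\begin{itemize}\itemsep=0pt
\item[(P1)] $\mu(\psi(\cdot,t)>0)>0$ and $\mu(\psi(\cdot,t)<0)>0$;
\item[(P2)] $\mu(\psi(\cdot,s)>\psi(\cdot,t))>0$;
\item[(P3)] $\psi(\cdot,t-)=\psi(\cdot,t)$ outside a $\mu$-null set, which may depend on $t$.
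\end{itemize}
A probability measure $P$ is \emph{light-tailed} for $\psi$ if it is equivalent to $\mu$ and
$\int e^{\lambda|\psi(\cdot,t)|}\dd P<\infty$ for all $\lambda>0$ and $t\in\Theta$. It is
\emph{centred at} $\tau\in\Theta$ if $\int\psi(\cdot,\tau)\dd P=0$.
\end{Def}

We will often use that, for $[a,b]\subset\Theta$, monotonicity gives
\begin{equation}\label{eq_env}
  |\psi(x,t)|\leq G_{a,b}(x):=|\psi(x,a)|+|\psi(x,b)|,\qquad x\in X,\;\; t\in[a,b].
\end{equation}
A standard change of measure shows that light-tailed distributions always exist.

\begin{Lem}\label{Lem_light}
If $\psi$ is proper and $\tau\in\Theta$, then there is a light-tailed $P$ centred at $\tau$.
\end{Lem}

\begin{proof}
Let $Q$ be a probability measure equivalent to $\mu$, let the compact intervals $[a_k,b_k]$
increase to $\Theta$, and put $H_k:=\exp(kG_{a_k,b_k})$. Choose $c_k>0$ with
$Q(c_kH_k>2^{-k})\leq2^{-k}$. By the Borel--Cantelli lemma, $H:=\sum_kc_kH_k$ is finite almost
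everywhere. The finite measure $(1+H)^{-1}\dd Q$ is equivalent to $\mu$ and integrates every
$H_k$. By (P1), we can multiply it by a positive constant on $\{\psi(\cdot,\tau)>0\}$ so that
the integral of $\psi(\cdot,\tau)$ vanishes. It remains to normalise.
\end{proof}

\begin{Thm}\label{Thm_exist}
Let $\psi$ be proper, let $P$ be light-tailed and centred at $\tau$, and let
$p_0:X\to(0,\infty)$ be a $\mu$-density of $P$. Then there is a scale $W$ such that
\eqref{eq_form} defines a model with $P_\tau=P$. In the scale $W$, this model is regular with
score $\psi(\cdot,t)$ at $t$, is log-concave, and satisfies Cram\'er's condition. For every
sample $\bx$, the set of maximum points of the likelihood is
\[
  \{t\in\Theta:\psi_\bx(t-)\geq0\geq\psi_\bx(t)\}.
\]
\end{Thm}

\begin{proof}
We write $\EE$ for integration with respect to $P$, and $\psi(t)$ for $\psi(\cdot,t)$. The
functions $G_{a,b}$ in \eqref{eq_env} have all exponential moments. They provide the dominating
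functions for every passage to the limit under $\EE$ below. Let $\beta:=\sup\Theta$. In Steps
1--4 we construct $W$ on $[\tau,\beta)$.

\textit{Step 1.} We solve a discrete version of the problem. Let $\tau<b_n\uparrow\beta$ with
$b_n\in\Theta$. For fixed $n$, take a partition $\tau=t_0<t_1<\cdots<t_m=b_n$ of mesh at most
$1/n$, and put $f_0:=1$. Given $f_{j-1}>0$ with $\EE f_{j-1}=1$, consider
\[
  g(w):=\EE\big(f_{j-1}e^{w\psi(t_j)}\big),\qquad w\geq0.
\]
This function is finite and differentiable, $g(0)=1$, and $g(w)\to\infty$ as $w\to\infty$ by
(P1). Let $w_j$ be the largest $w\geq0$ with $g(w)\leq1$, and put
$f_j:=f_{j-1}e^{w_j\psi(t_j)}$. Then $g(w_j)=1$ and $g'(w_j)\geq0$, that is,
\[
  \EE f_j=1,\qquad \EE(\psi(t_j)f_j)\geq0.
\]
Both relations also hold for $j=0$. Define
\[
  \nu_n:=\sum_{j=1}^m w_j\delta_{t_j},\qquad
  F_{n,t}:=\exp\bigg(\int_{[\tau,t]}\psi(s)\dd\nu_n(s)\bigg),\qquad t\in[\tau,b_n].
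\]
Then $F_{n,t}=f_j$, where $t_j$ is the last partition point not exceeding $t$. Since $\psi$ is
decreasing,
\begin{equation}\label{eq_discrete}
  \EE F_{n,t}=1,\qquad \EE(\psi(s)F_{n,t})\geq0\quad\text{for $s\in\Theta$, $s\leq t-1/n$.}
\end{equation}

\textit{Step 2.} We pass to the limit. Given $t\in[\tau,\beta)$, by (P1) there is an $\eta>0$
with $\pi:=P(\psi(t)\geq\eta)>0$. If $b_n\geq t$, then
$F_{n,t}\geq\exp(\nu_n([\tau,t])\psi(t))$, and hence \eqref{eq_discrete} yields
\[
  \nu_n([\tau,t])\leq\eta^{-1}\ln(1/\pi).
\]
This bound does not depend on $n$. By Helly's theorem, along a subsequence, $\nu_n$ converges
vaguely on $[\tau,\beta)$ to a locally finite measure $\nu$. Put
\[
  F_t:=\exp\bigg(\int_{[\tau,t]}\psi(s)\dd\nu(s)\bigg),\qquad
  T:=\{t\in(\tau,\beta):\nu(\{t\})=0\}.
\]
The measure $\nu$ has countably many atoms. By (P3), for almost every $x$, the function
$\psi(x,\cdot)$ is continuous at all of them. For such an $x$, the countable set of
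discontinuities of $\psi(x,\cdot)$ is $\nu$-null. For $t\in T$, the restrictions of $\nu_n$ to
$[\tau,t]$ converge weakly to that of $\nu$, and so $F_{n,t}\to F_t$ almost everywhere. We let
$n\to\infty$ in \eqref{eq_discrete}, and then $s\uparrow t$. Using (P3) again, we get
\begin{equation}\label{eq_limit}
  \EE F_t=1,\qquad \EE(\psi(t)F_t)\geq0,\qquad t\in T.
\end{equation}

\textit{Step 3.} We show that $\nu$ has no atoms. Suppose that $w:=\nu(\{t\})>0$ for some
$t\in[\tau,\beta)$, and put $F_{t-}:=F_te^{-w\psi(t)}$. Then
\[
  \EE F_{t-}=1,\qquad \EE(\psi(t)F_{t-})\geq0.
\]
For $t=\tau$ this holds because $F_{\tau-}=1$ and $P$ is centred. For $t>\tau$ it follows from
\eqref{eq_limit} and (P3) by approaching $t$ from the left within $T$. Approaching $t$ from the
right gives $\EE F_t=1$. Since $e^y>1+y$ for $y\neq0$, property (P1) leads to the contradiction
\[
  1=\EE\big(F_{t-}e^{w\psi(t)}\big)>\EE F_{t-}+w\EE(\psi(t)F_{t-})\geq1.
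\]
Thus $W(t):=\nu([\tau,t])$ is continuous, $W(\tau)=0$, and \eqref{eq_limit} holds for all
$t\in[\tau,\beta)$.

\textit{Step 4.} We show that $W$ is strictly increasing. Suppose that $W(t)=W(t')$ with
$\tau\leq t<t'$, and let $t$ be the smallest point at which $W$ takes this value. Then
$F_t=F_{t'}$, so (P2) and \eqref{eq_limit} give
\[
  \EE(\psi(t)F_t)>\EE(\psi(t')F_{t'})\geq0.
\]
As $P$ is centred at $\tau$, this forces $t>\tau$. By continuity, $\EE(\psi(t)F_s)>0$ for some
$s\in(\tau,t)$, and $w:=W(t)-W(s)>0$ by the choice of $t$. Since $\psi$ is decreasing,
\[
  F_t\geq F_se^{w\psi(t)}\geq F_s(1+w\psi(t)).
\]
Taking expectations gives $1>1$, which is absurd.

\textit{Step 5.} Right-continuity was needed above only for the joint measurability of $\psi$
and to read (P3) as almost sure continuity at $t$. The function $(x,t)\mapsto-\psi(x,-t)$ has
both of these properties, so the same construction applies to it. This extends $W$ to a scale
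on $\Theta$ for which \eqref{eq_form} is a model.

Let $[a,b]\subset\Theta$ contain $\tau$ and a given point $t$ in its interior. Put
$G:=G_{a,b}$ and $c:=W(b)-W(a)$. Then \eqref{eq_cramer} holds on $(a,b)$. Since
$p(\cdot,t)\leq p_0e^{cG}$, the function $G$ has all exponential moments under $P_t$. This
proves Cram\'er's condition. For $s\in(a,b)$, the quotient in \eqref{eq_dqm} is bounded in
absolute value by $Ge^{cG}$, and by (P3) it tends to $\psi(t)/2$ almost everywhere. Hence
\eqref{eq_dqm} holds with $S=\psi(t)$, which is nonzero by (P1). Finally, for every sample
$\bx$, the function $\ell_\bx\circ W^{-1}$ is an indefinite integral of the decreasing function
$\psi_\bx\circ W^{-1}$. It is therefore concave, with left and right derivatives $\psi_\bx(t-)$
and $\psi_\bx(t)$ at $W(t)$. This identifies its maximum points.
\end{proof}

\begin{Ex}\label{Ex_classical}
Let $X=\Theta=\RR$, and let $\mu$ be the Lebesgue measure.

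(1). For $\psi(x,t)=x-t$, formula \eqref{eq_form} gives the natural exponential family
generated by $P$, as in Poincar\'e's theorem.

(2). The median corresponds to $\psi(x,t)=1$ for $x>t$ and $\psi(x,t)=-1$ for $x\leq t$. Here
$W$ is the increasing map that carries $P$ to the standard Laplace distribution, and
$p(x,t)=p_0(x)\exp(|W(x)|-|W(x)-W(t)|)$.

(3). Huber's function $\psi(x,t)=\max(-c,\min(c,x-t))$, where $c>0$, is proper and bounded.
Hence every positive density, for instance the standard normal one, belongs to a regular model
in which Huber's estimates are exactly the maximum likelihood estimates, for all samples of
all sizes.
\proofend
\end{Ex}

\section{Characterisation theorem for maximum likelihood estimators}\label{S_char}

To apply Theorem \ref{Thm_exist}, we must obtain a monotone and measurable $\psi$ from the
axioms. As in \cite{BarPalAx}, the starting point is a separation theorem. The \emph{core}
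$\core(A)$ of a subsemigroup $A$ of an Abelian semigroup $(\mathcal S,\oplus)$ consists of those
$a\in A$ for which every $s\in\mathcal S$ admits an $n\in\NN$ with $na\oplus s\in A$.

\begin{Thm}[P\'ales {\cite[Theorem 1]{Pal}}]\label{Thm_sep}
If $A$ and $B$ are disjoint subsemigroups of an Abelian semigroup $\mathcal S$, both with
nonempty core, then some homomorphism from $\mathcal S$ to $(\RR,+)$ is nonnegative on $A$,
nonpositive on $B$, positive on $\core(A)$ and negative on $\core(B)$.
\end{Thm}

The first step of the next proof is the argument of \cite{BarPalAx}, which we repeat because
$M$ may now take the endpoints as values. A monotone representation under differentiability
assumptions was obtained by Barczy and P\'ales \cite[Theorem 2.1]{BarPalMon}.

\begin{Lem}\label{Lem_mon}
Let the estimator $M$ satisfy {\rm(a), (b)} and {\rm(c)}, and suppose that for each
$t\in\Theta$ there are $u,v\in X$ with $M(u)<t<M(v)$. Then there is a function
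$\psi:X\times\Theta\to\RR$, measurable in its first variable and decreasing and
right-continuous in its second, such that, for all samples $\bx$ and all $t\in\Theta$,
\begin{equation}\label{eq_rep}
  M(\bx)>t\iff\psi_\bx(t)>0,\qquad\qquad M(\bx)<t\iff\psi_\bx(t-)<0.
\end{equation}
\end{Lem}

\begin{proof}
\textit{Step 1.} Fix $t\in\Theta$. By (a) and (b), the sets $A:=\{M>t\}$ and $B:=\{M<t\}$ are
disjoint subsemigroups of the semigroup of unordered samples, and they are nonempty by
assumption. Let $\bx\in A$ and $\by=(y_1,\ldots,y_k)$. By (c), for large $n$, all the samples
$n\bx\oplus y_j$ lie in $A$, and hence $kn\bx\oplus\by\in A$. Thus $\core(A)=A$, and likewise
$\core(B)=B$. Applying Theorem \ref{Thm_sep} for each $t$, we obtain a function
$\varphi:X\times\Theta\to\RR$ that satisfies \eqref{eq_sign} in place of $\psi$.

\textit{Step 2.} We show that, for $s<t$ in $\Theta$, the set
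\[
  C(s,t):=\{c>0:\varphi(x,s)\geq c\,\varphi(x,t)\text{ for all }x\in X\}
\]
is nonempty and compact. Note that $\varphi_\bx(t)\geq0$ implies $M(\bx)\geq t$, and hence
$\varphi_\bx(s)>0$. In particular, points with $\varphi(x,t)=0$ impose no restriction on $c$.
Let $\varphi(u,t)<0<\varphi(v,t)$. If $m,n\in\NN$ and $n/m>-\varphi(u,t)/\varphi(v,t)$, then the
sample $mu\oplus nv$ shows that $\varphi(u,s)+(n/m)\varphi(v,s)>0$. Letting $n/m$ decrease to
its lower bound, we get
\[
  \frac{\varphi(u,s)}{\varphi(u,t)}\leq\frac{\varphi(v,s)}{\varphi(v,t)}.
\]
Let $c_1$ be the supremum of the left-hand side over all such $u$, and $c_2$ the infimum of the
right-hand side over all such $v$. A point $u$ with $M(u)<s$ shows that $c_1>0$, and a point
$v$ with $M(v)>t$ shows that $c_2<\infty$. Therefore $C(s,t)=[c_1,c_2]\neq\emptyset$.

\textit{Step 3.} Fix $\tau\in\Theta$. We look for $w:\Theta\to(0,\infty)$ such that
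\[
  w(\tau)=1,\qquad w(t)/w(s)\in C(s,t)\quad\text{for all } s<t.
\]
Since $C(r,s)\,C(s,t)\subseteq C(r,t)$, these conditions can be met on every finite subset of
$\Theta$ containing $\tau$, by choosing the ratios at consecutive points. The conditions that
involve $\tau$ confine each $w(t)$ to a compact subset of $(0,\infty)$, and all the conditions
are closed. By Tychonoff's theorem, $w$ exists. The function $t\mapsto w(t)\varphi(x,t)$ is
decreasing for each $x$. Let $\psi(x,t)$ be its right limit at $t$; its left limit is then
$\psi(x,t-)$.

If $M(\bx)>t$, then $\psi_\bx(t)\geq w(s)\varphi_\bx(s)>0$ for $s\in(t,M(\bx))$. If
$M(\bx)\leq t$, then $\varphi_\bx(s)<0$ for all $s>t$, and so $\psi_\bx(t)\leq0$. This is the
first equivalence in \eqref{eq_rep}. The second is proved in the same way.

\textit{Step 4.} Fix $t$, and take $u,v$ with $M(u)<t<M(v)$. Then $\psi(u,t)<0<\psi(v,t)$, and
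for $k,m,n\in\NN$,
\begin{equation}\label{eq_levels}
  \Big\{z\in X:\psi(z,t)>-\frac{m\psi(u,t)+n\psi(v,t)}{k}\Big\}
  =\{z\in X:M(kz\oplus mu\oplus nv)>t\}.
\end{equation}
The sets on the right are measurable and the levels on the left are dense in $\RR$. Hence
$\psi(\cdot,t)$ is measurable.
\end{proof}

We can now state the main result.

\begin{Thm}\label{Thm_main}
Let $(X,\cX,\mu)$ be a $\sigma$-finite measure space, $\Theta$ a nonempty open interval, and $M$
an estimator. The following statements are equivalent.
\begin{enumerate}[(i)]\itemsep=0pt
\item There is a regular unimodal model with MLE $M$.
\item $M$ satisfies {\rm(a), (b), (c)} and the following two conditions:
 \begin{itemize}\itemsep=0pt
 \item[{\rm(d)}] No gaps: for every nonempty open interval $I\subseteq\Theta$, there is an
  $n\in\NN$ with $\mu^n(M_n\in I)>0$.
 \item[{\rm(e)}] No sticky points: for all $t\in\Theta$ and $n\in\NN$,
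  \[
    \mu^{n+1}\big(\{(\bx,y)\in X^n\times X: M(\bx)=M(\bx\oplus y)=t\neq M(y)\}\big)=0.
  \]
 \end{itemize}
\item There is a unimodal model with MLE $M$ which, in one and the same scale, is regular, is
 log-concave and satisfies Cram\'er's condition.
\end{enumerate}
If they hold, then Lemma \ref{Lem_mon} applies and yields a proper function $\psi$. The model
in {\rm(iii)} can be chosen to contain any given distribution that is light-tailed for $\psi$
and centred at a point of $\Theta$.
\end{Thm}

\begin{Rem}\label{Rem_interpret}
(1). Condition (d) says that no interval of parameter values is ruled out before the data are
seen. Condition (e) says that an estimate equal to a fixed value $t$ is almost never left
unmoved by a new observation that disagrees with it. We borrow the word sticky from Hotz et
al.\ \cite{Hot}. The exceptional set in (e) may depend on $t$. Hence the estimator is allowed to
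stick to the data points, as sample quantiles do.

(2). The theorem needs no hypothesis on the range of $M_1$, since the one in Theorem
\ref{Thm_BP} follows from (b) and (d). The measure $\mu$ enters only through its null sets.
\proofend
\end{Rem}

\noindent{\bf Proof of Theorem \ref{Thm_main}.}
Clearly (iii) implies (i). Steps 1--3 show that (i) implies (ii), and Steps 4--6 that (ii)
implies (iii) and the last assertions. Steps 1 and 2 use unimodality only.

\textit{Step 1.} The value $M(\bx)$ is determined by the function $\ell_\bx$, which gives (a).
The sum $\ell_\bx+\ell_\by$ is strictly increasing to the left of $\min(M(\bx),M(\by))$ and
strictly decreasing to the right of $\max(M(\bx),M(\by))$, which gives (b). Let
$s<t\leq M(\bx)$ with $s,t\in\Theta$. For large $n$, the function $n\ell_\bx+\ell(y,\cdot)$ is
larger at $t$ than at $s$, and so $M(n\bx\oplus y)>s$. Together with the corresponding bound
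from above, this gives (c).

\textit{Step 2.} If $s<r<t$, then $p(x,r)>\min(p(x,s),p(x,t))$ for every $x$. As all three
densities have mass one, it follows that $P_s\neq P_t$. If $M(\bx)\leq s$, then
$\ell_\bx(s)>\ell_\bx(t)$. Hence, by Markov's inequality,
\[
  P_t^n(M_n\leq s)\leq\bigg(\int\sqrt{p(\cdot,s)p(\cdot,t)}\dd\mu\bigg)^n\to0.
\]
In the same way, $P_t^n(M_n\geq s)\to0$ for $s>t$. Thus
\begin{equation}\label{eq_cons}
  M_n\to t\quad\text{in $P_t^n$-probability for every $t\in\Theta$,}
\end{equation}
and (d) follows.

\textit{Step 3.} Fix $t\in\Theta$, and let $S$ be the score at $t$. By \eqref{eq_dqm}, there are
a set $X_0$ of full measure and two sequences, one increasing and one decreasing to $t$, along
which
\[
  \frac{\ell(x,s)-\ell(x,t)}{W(s)-W(t)}\to S(x),\qquad x\in X_0.
\]
Consider samples with entries in $X_0$. By unimodality, $M(\bx)\geq t$ implies $S_\bx\geq0$, and
$M(\bx)\leq t$ implies $S_\bx\leq0$. The score is nonzero and has mean zero (van der Vaart
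\cite[Theorem 7.2]{Vaa}), so $S(z)<0$ for some $z\in X_0$. If $M(\bx)>t$, then
$M(n\bx\oplus z)>t$ for large $n$ by (c). Hence $nS_\bx+S(z)\geq0$, and so $S_\bx>0$. Similarly,
$M(\bx)<t$ implies $S_\bx<0$. Therefore $M(\bx)=t$ if and only if $S_\bx=0$. Since
$S(y)=S_{\bx\oplus y}-S_\bx$, the set in (e) does not meet $X_0^{n+1}$.

\textit{Step 4.} Assume (ii). By (b), $M(\bx)$ lies between the smallest and the largest of the
values $M(x_i)$. Hence (d) gives
\begin{equation}\label{eq_both}
  \mu(M_1<t)>0\quad\text{and}\quad\mu(M_1>t)>0,\qquad t\in\Theta.
\end{equation}
So Lemma \ref{Lem_mon} applies, and the resulting $\psi$ satisfies (P1). If $s<M(\bx)<t$, then
$\psi_\bx(s)>0>\psi_\bx(t)$, and so $\psi(x_i,s)>\psi(x_i,t)$ for some $i$. Thus (d) also gives
(P2).

\textit{Step 5.} Suppose that (P3) fails at $t$. Put $\Phi(z):=(\psi(z,t-),\psi(z,t))$. Let $K$
be the set of points of $\RR^2$ all of whose open neighbourhoods have a preimage of positive
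measure under $\Phi$. Then $\Phi\in K$ almost everywhere, and
$K\subseteq\{(\xi,\eta):\xi\geq\eta\}$. By our supposition, $K$ contains a point $\kappa_0$ with
$\xi>\eta$. By \eqref{eq_rep} and \eqref{eq_both}, it contains a point $\kappa_1$ with both
coordinates negative and a point $\kappa_2$ with both coordinates positive.

Choose $n_0,n_1,n_2>0$ so that the coordinates of $\kappa:=n_0\kappa_0+n_1\kappa_1+n_2\kappa_2$
add up to zero. The first coordinate of $\kappa$ exceeds the second, so $\kappa$ lies in the
open quadrant $\Omega:=\{\xi>0>\eta\}$. After a small perturbation and multiplication by a large
number, the $n_i$ are positive integers and both $\kappa$ and $\kappa+\kappa_2$ lie in $\Omega$.

Now take pairs $(\bx,y)$ such that $\bx$ consists of three blocks of lengths $n_0,n_1,n_2$ on
which $\Phi$ is sufficiently close to $\kappa_0,\kappa_1,\kappa_2$, respectively, and $\Phi(y)$
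is sufficiently close to $\kappa_2$. These pairs form a set of positive measure. The sums of
$\Phi$ over $\bx$ and over $\bx\oplus y$ lie in $\Omega$, so \eqref{eq_rep} gives
\[
  M(\bx)=M(\bx\oplus y)=t<M(y).
\]
This contradicts (e). Hence $\psi$ is proper.

\textit{Step 6.} Let $P$ be any light-tailed distribution centred at a point of $\Theta$; one
exists by Lemma \ref{Lem_light}. In the model of Theorem \ref{Thm_exist},
\[
  \ell_\bx(t')-\ell_\bx(t)=\int_t^{t'}\psi_\bx(s)\dd W(s).
\]
By \eqref{eq_rep}, the integrand is positive for $s<M(\bx)$ and negative for $s>M(\bx)$. As $W$
is continuous and strictly increasing, the model is unimodal with MLE $M$. The other properties
in (iii) are part of Theorem \ref{Thm_exist}.
\proofend

\begin{Rem}\label{Rem_eff}
A consistent MLE in a model that is differentiable in quadratic mean, has positive Fisher
information, and satisfies \eqref{eq_cramer} with a square integrable $G$ is asymptotically
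normal with the inverse information as variance (van der Vaart \cite[Theorem 5.39]{Vaa}). In
the model constructed above, we therefore have
\[
  \sqrt n\,\big(W(M_n)-W(t)\big)\to
  N\Big(0,\Big(\int\psi(\cdot,t)^2\dd P_t\Big)^{-1}\Big)
\]
in distribution under $P_t^n$, for every $t\in\Theta$. Thus an estimator satisfying (a)--(e) is
asymptotically efficient along a whole curve through each centred light-tailed distribution,
although the axioms involve no differentiability.
\proofend
\end{Rem}

The following examples show that neither of the two new conditions can be omitted.

\begin{Ex}\label{Ex_indep}
In both parts, $\mu$ is the counting measure and $M(\bx):=g(\overline x)$, where $\overline x$
is the sample mean.

(1). Let $X=\ZZ$ and $\Theta=\RR$. Put $g(y):=y$ for $y<\sqrt2$ and $g(y):=y+1$ otherwise. This
function is strictly increasing and continuous at rational points, so (a), (b$^*$), (c) and (e)
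hold. By Theorem \ref{Thm_BP}, $M$ is a $Z$-estimator. It violates (d), and by Step 2 above it
is not the MLE of any unimodal model with parameter set $\RR$.

(2). Let $X=\{0,1\}$ and $\Theta=(0,1)$. Let $g$ be a continuous map of $[0,1]$ onto itself that
equals $1/2$ on $[1/3,2/3]$ and is strictly increasing on $[0,1/3]$ and on $[2/3,1]$. This is a
soft-thresholded mean. Conditions (a)--(d) hold, while (e) fails at $t=1/2$, as $\bx=(0,1)$ and
$y=0$ show.

In this case there is no model at all, regular or not, in which $M(\bx)$ is the only maximum
point of the likelihood whenever $M(\bx)\in\Theta$. Suppose there were one, and let
$\Pi:=\{p(1,t):t\in\Theta\}$. If $\Pi$ missed an open interval $J\subseteq(0,1/3)$, then, for
$\overline x\in J$, the best success probability would be the largest point of $\Pi$ below $J$
or the smallest one above $J$. But $M$ takes infinitely many values on these samples. Hence
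$1/3$ lies in the closure of $\Pi$, and the sample $(0,0,1)$ forces $p(1,1/2)=1/3$. By symmetry,
the sample $(0,1,1)$ forces $p(1,1/2)=2/3$, a contradiction.
\proofend
\end{Ex}

\section{Characterisation theorems for smooth models and for continuous estimators}
\label{S_smooth}

We first consider the classical situation, where the MLE is found by solving the likelihood
equation. Let us call a model \emph{smooth with likelihood root $M$} if, for some scale $W$,
each function $\ell(x,W^{-1}(\cdot))$ is continuously differentiable, and its derivative
$\psi(x,t)$ at $W(t)$ satisfies \eqref{eq_sign}. Such a model is unimodal with MLE $M$. No
integrability of the derivative is required.

\begin{Thm}\label{Thm_smooth}
For an estimator $M$, the following statements are equivalent.
\begin{enumerate}[(i)]\itemsep=0pt
\item There is a smooth model with likelihood root $M$.
\item $M$ satisfies {\rm(a), (b$^*$), (c)} and {\rm(d)}.
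\end{enumerate}
In this case, the models constructed in the proof of Theorem \ref{Thm_main} are smooth with
likelihood root $M$.
\end{Thm}

\begin{proof}
Assume (i). Steps 1 and 2 of the proof of Theorem \ref{Thm_main} give (a)--(d). By continuity,
for $t\in\Theta$, we have $M(\bx)=t$ if and only if $\psi_\bx(t)=0$. So if $M(\bx\oplus\by)$ and
one of $M(\bx)$, $M(\by)$ are equal to $t\in\Theta$, then the other is equal to $t$ as well.
This proves (b$^*$).

Assume (ii). The sets in (e) are empty, so Theorem \ref{Thm_main} applies. Suppose that the
function $\psi$ of Lemma \ref{Lem_mon} satisfies $\psi(z,t-)>\psi(z,t)$ for some $z$ and $t$. We
repeat Step 5 of the proof of Theorem \ref{Thm_main} with $\Phi(X)$ in place of $K$, using
points at which $\Phi$ equals $\kappa_0,\kappa_1,\kappa_2$ exactly. This gives a pair with
$M(\bx)=M(\bx\oplus y)=t<M(y)$, contrary to (b$^*$). Hence $\psi$ is continuous in its second
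variable, and \eqref{eq_form} is smooth with likelihood root $M$.
\end{proof}

A gap, as in part (1) of Example \ref{Ex_indep}, is thus the only thing that can prevent a
$Z$-estimator from being an MLE. Gaps can be closed by renaming the parameter values and
choosing $\mu$ suitably.

\begin{Cor}\label{Cor_Z}
Let $M$ be a measurable $Z$-estimator on $(X,\cX)$ that satisfies the range hypothesis of
Theorem \ref{Thm_BP}. Then there is a continuous increasing map $h$ of $\Theta$ onto $(0,1)$,
one-to-one on the range of $M$, such that $h\circ M$ is the likelihood root of a smooth model
with respect to some probability measure $\mu$ on $X$. If the range of $M$ is dense in
$\Theta$, then $M$ itself is such a likelihood root.
\end{Cor}

\begin{proof}
By Theorem \ref{Thm_BP}, $M$ satisfies (a), (b$^*$) and (c). Let $R$ be its range. If $R$ is
dense, choose countably many samples whose estimates are dense, list their entries as
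$z_1,z_2,\ldots$, and put $\mu:=\sum_j2^{-j}\delta_{z_j}$. Then (d) holds, and Theorem
\ref{Thm_smooth} applies.

In general, given $\bx$, choose $y$ with $M(y)>M(\bx)$. The values $M(n\bx\oplus y)$ exceed
$M(\bx)$ and converge to it. So every point of $R$ is a limit from the right of points of $R$.
In particular, the closure of $R$ in $\Theta$ has no isolated points, and hence it is the
support of an atomless probability measure on $\Theta$. Let $h$ be the distribution function of
this measure. It is continuous and strictly increasing on $R$. By the range hypothesis, it maps
$\Theta$ onto $(0,1)$. The preimage of a nonempty open subinterval of $(0,1)$ is open and has
positive measure, so it meets $R$. Thus $h\circ M$ satisfies (a), (b$^*$) and (c) and has dense
range, and the argument of the first paragraph applies to it.
\end{proof}

In the setting of Gauss, Poincar\'e and Keynes, the estimator is a continuous function of
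Euclidean observations. There, unimodality turns out to be automatic.

\begin{Thm}\label{Thm_cont}
Let $X$ be a nonempty connected open subset of a Euclidean space, and let $\mu$ be the Lebesgue
measure. Let $M$ be an estimator with range $\Theta$ such that every $M_n$ is continuous. The
following statements are equivalent.
\begin{enumerate}[(i)]\itemsep=0pt
\item There is a regular model with continuous densities $p(\cdot,t)$ in which, for every
 sample $\bx$, the only global maximum point of the likelihood is $M(\bx)$.
\item $M$ satisfies {\rm(a), (b), (c)} and {\rm(e)}.
\end{enumerate}
\end{Thm}

\begin{proof}
\textit{Step 1.} Assume (i). By Theorem \ref{Thm_main}, it is enough to show that the model is
unimodal. Let $s<t\leq M(\bx)$, and put $D:=\ell(\cdot,t)-\ell(\cdot,s)$. Choose a sample $\by$
with $M(\by)=s$, so that $D_\by<0$. Repeating a sample does not change its estimate, so we may
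assume that $\bx$ and $\by$ have the same size $n$.

Suppose that $D_\bx<0$. Let $\bz(u)$, $u\in[0,1]$, be a path from $\bx$ to $\by$ in $X^n$. The
function $D_{\bz(u)}$ is bounded. Hence, for large $N$, the sum of $D$ is negative over each of
the samples
\[
  (N-1-j)\bx\oplus\bz(u)\oplus j\by,\qquad j=0,\ldots,N-1,\;\; u\in[0,1].
\]
These samples form a path from $N\bx$ to $N\by$ in $X^{nN}$. By continuity, one of them has
estimate $t$, and the sum of $D$ over that sample is positive. This contradiction shows that
$D_\bx\geq0$. Thus every $\ell_\bx$ is increasing up to $M(\bx)$ and, by the same argument,
decreasing from $M(\bx)$ on.

\textit{Step 2.} We show that in fact $D_\bx>0$. This is clear if $t=M(\bx)$. If $t<M(\bx)$,
then, for large $N$, the function $N\ell_\bx+\ell_\by$ is larger at $M(\bx)$ than at $t$. By
Step 1, $M(N\bx\oplus\by)>t$. Using Step 1 once more, $ND_\bx+D_\by\geq0$, and so $D_\bx>0$. The
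other side of $M(\bx)$ is treated in the same way. Hence the model is unimodal.

\textit{Step 3.} Assume (ii). Condition (d) holds because $M$ is continuous and onto. Hence
Theorem \ref{Thm_main} applies, and we only have to make the densities continuous. By
\eqref{eq_levels}, $\psi(\cdot,t)$ is lower semicontinuous. The second equivalence in
\eqref{eq_rep} shows in the same way that $\psi(\cdot,t-)$ is upper semicontinuous. Since
$\psi(\cdot,t)\leq\psi(\cdot,t-)$, the function $\psi(\cdot,t)$ is locally bounded, and it is
continuous at $z$ whenever $\psi(z,t-)=\psi(z,t)$. For fixed $z$, this equality fails for
countably many $t$ at most. By \eqref{eq_env} and bounded convergence, the integral in
\eqref{eq_form} is continuous in $x$, for any scale $W$.

The functions $H_k$ in the proof of Lemma \ref{Lem_light} are locally bounded. Let $(\chi_j)$ be
a locally finite partition of unity on $X$ by continuous functions with compact support. Choose
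$c_j>0$ so that $c_j\int\chi_jH_k\dd\mu\leq2^{-j}$ for $k\leq j$. After normalisation,
$\sum_jc_j\chi_j$ is a positive continuous density $p_0$ of a light-tailed $P$. The function
$t\mapsto\int\psi(\cdot,t)\dd P$ is continuous by (P3). Since $M_1$ takes its values in
$\Theta$, monotone convergence shows that this function is positive near $\inf\Theta$ and
negative near $\sup\Theta$. So $P$ is centred at some $\tau$, and the model through $P$ has the
required properties.
\end{proof}

\begin{Ex}\label{Ex_means}
(1). Let $X=\Theta$, and let $\mu$ be the Lebesgue measure. If $M_1(x)=x$, then (d) holds with
$n=1$. Therefore every measurable mean satisfying (a), (b$^*$) and (c) is the MLE of a family of
positive Lebesgue densities. This answers Keynes's question for all such means at once.

The model need not share the symmetries of the mean. On $X=\Theta=(0,\infty)$, consider the
scale equivariant mean $M(\bx)=\sum_ix_i^2/\sum_ix_i$, for which $\psi(x,t)=x(x-t)$. Suppose that
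a family $t^{-1}f(x/t)$, with $f$ positive and continuously differentiable, had a score
satisfying \eqref{eq_sign}. At $t=1$, the sums of the score and of $\psi$ would have the same
sign over every sample. Comparing them on the samples $mu\oplus nv$ and $kz\oplus mu\oplus nv$,
where $u<1<v$, we see that the two functions are proportional. Thus
$-1-xf'(x)/f(x)=cx(x-1)$ for some $c>0$, and $f$ is a multiple of $x^{-1}e^{-c(x-1)^2/2}$, which
is not integrable.

(2). With two parameters, even the minimiser of a strictly convex quadratic loss need not be an
MLE. Let $X=(0,\infty)$ and
\[
  M(\bx):=\bigg(\frac1n\sum_ix_i,\ \frac{\sum_ix_i^3}{\sum_ix_i^2}\bigg),\qquad
  \psi(x,t)=\binom{\psi_1}{\psi_2}:=\binom{x-t_1}{x^2(x-t_2)}.
\]
Let $\Theta\subseteq\RR^2$ be open and contain $t^*:=M(1,2,3,4)$. Consider a model that is twice
continuously differentiable in $t$, has nonsingular Fisher information, and obeys the usual
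identities $\int\nabla\ell\dd P_t=0$ and
$\int\nabla\ell\,\nabla\ell^{\top}\dd P_t=-\int\nabla^2\ell\dd P_t$. Suppose that $M(\bx)$
maximises the likelihood whenever $M(\bx)\in\Theta$.

Approximating real weights by rational ones, we find that $\int\psi(\cdot,t)\dd Q=0$ implies
$\int\nabla\ell(\cdot,t)\dd Q=0$ for every $t\in\Theta$ and every finitely supported positive
measure $Q$. The functions $1,x,x^2,x^3$ are linearly independent on $Y:=\{1,2,3,4\}$. Hence,
for $t$ near $t^*$, there is a positive measure $Q_t$ with support $Y$ that annihilates
$\psi(\cdot,t)$, and the vectors $\psi(y_1,t)$, $\psi(y_2,t)$ form a basis for two fixed points
$y_1,y_2\in Y$. If $\psi(x,t)=c_1\psi(y_1,t)+c_2\psi(y_2,t)$, we may take
$Q=NQ_t+\delta_x-c_1\delta_{y_1}-c_2\delta_{y_2}$ with $N$ large. It follows that
\[
  \nabla\ell(x,t)=A(t)\psi(x,t),\qquad x\in X,
\]
with a continuously differentiable matrix $A(t)$. It is invertible because the information is
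nonsingular. In particular, $\psi_1$ and $\psi_2$ have mean zero under $P_t$.

The equality $\partial_2\partial_1\ell=\partial_1\partial_2\ell$ shows that $A_{12}x^2-A_{21}$ is
a linear combination of $\psi_1$ and $\psi_2$. This forces $A_{12}=A_{21}=0$. Then
$\partial_2\partial_1\ell=(\partial_2A_{11})\psi_1$ has mean zero, and the information identity
gives
\[
  0=\int\psi_1\psi_2\dd P_t=\int x^2(x-t_2)^2\dd P_t(x).
\]
So $\psi_2=0$ almost surely, and the information is singular, a contradiction.
\proofend
\end{Ex}

\section{Uniqueness theorem for models with a given maximum likelihood estimator}
\label{S_unique}

An MLE does not determine its model: the normal location families with different variances all
lead to the sample mean. These families are disjoint, and we show that this is the general
rule. In the next theorem, $(\Theta,\varrho)$ is a metric space in which any two points are
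joined by a Lipschitz curve, for instance a connected open subset of $\RR^d$. Models and
Cram\'er's condition are defined as in Definition \ref{Def_model}, with this metric in
\eqref{eq_cramer}. We assume neither unimodality nor differentiability.

\begin{Thm}\label{Thm_unique}
Let $p$ and $q$ be models satisfying Cram\'er's condition, with distributions $P_t$ and $Q_t$,
$t\in\Theta$. Let $M_n:X^n\to\Theta$ be measurable maps that maximise the likelihoods of both
models for all samples in some sets $E_n\in\cX^n$. Suppose that, for every $t\in\Theta$, under
$P_t^n$ as well as under $Q_t^n$, the probability of $E_n$ tends to one and $M_n\to t$ in
probability. If the two models have a distribution in common, then $P_t=Q_t$ for all
$t\in\Theta$.
\end{Thm}

\begin{proof}
\textit{Step 1.} If $P_s=Q_t$, then $s=t$ by consistency. Hence the set
$Z:=\{t\in\Theta:P_t=Q_t\}$ is nonempty. It is closed, since the densities are continuous in
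$t$. It is therefore enough to prove the following: if $\gamma:[0,L]\to\Theta$ is a
$1$-Lipschitz curve with $L>0$ and $\gamma(0)\in Z$, then $\gamma([0,\delta])\subseteq Z$ for
some $\delta>0$.

Write $p_u:=p(\cdot,\gamma(u))$ and $q_u:=q(\cdot,\gamma(u))$. As $p_0=q_0$ almost everywhere,
we can choose $U$ and $G$ in Cram\'er's condition at $\gamma(0)$ to serve both models. Take
$\delta\in(0,L]$ so small that $\gamma([0,\delta])\subseteq U$ and
$C:=2\int e^{2\delta G}p_0\dd\mu<\infty$. For $u\in[0,\delta]$, both $p_u$ and $q_u$ are at most
$p_0e^{\delta G}$ almost everywhere, and so
\begin{equation}\label{eq_expmom}
  \int e^{\delta G}(p_u+q_u)\dd\mu\leq C.
\end{equation}

\textit{Step 2.} We show that the score of each model along $\gamma$ has mean zero in both
models. Let $u,v\in[0,\delta]$, and let $R$ be either $P_{\gamma(u)}$ or $Q_{\gamma(u)}$. If
$\bx\in E_n$ and $M_n(\bx)\in U$, then
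\[
  \frac1n\sum_{i=1}^n\ln\frac{p_v(x_i)}{p_u(x_i)}
  \leq\frac1n\sum_{i=1}^n\ln\frac{p(x_i,M_n(\bx))}{p_u(x_i)}
  \leq\varrho(M_n(\bx),\gamma(u))\cdot\frac1n\sum_{i=1}^nG(x_i).
\]
The function $G$ is $R$-integrable by \eqref{eq_expmom}. By consistency and the law of large
numbers under $R$,
\begin{equation}\label{eq_proj}
  \int(\ln p_v-\ln p_u)\dd R\leq0.
\end{equation}
The same inequality holds with $q$ in place of $p$. For each $x$, the functions
$u\mapsto\ln p_u(x)$ and $u\mapsto\ln q_u(x)$ are Lipschitz with constant $G(x)$. By Fubini's
theorem, for almost every $u\in(0,\delta)$, their derivatives $a_u(x)$ and $b_u(x)$ exist for
$\mu$-almost every $x$. For such a $u$, divide \eqref{eq_proj} by $v-u$ and let $v$ tend to $u$
from either side. By dominated convergence,
\begin{equation}\label{eq_orth}
  \int a_up_u\dd\mu=\int a_uq_u\dd\mu=\int b_up_u\dd\mu=\int b_uq_u\dd\mu=0.
\end{equation}

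\textit{Step 3.} Consider the squared Hellinger distance
\[
  H(u):=\int\big(\sqrt{p_u}-\sqrt{q_u}\big)^2\dd\mu=2-2\int\sqrt{p_uq_u}\dd\mu.
\]
The derivative of $\sqrt{p_uq_u}$ in $u$ is $\frac12(a_u+b_u)\sqrt{p_uq_u}$, which is dominated
by the integrable function $Ge^{\delta G}p_0$. Hence $H$ is absolutely continuous. By
\eqref{eq_orth}, for almost every $u$,
\begin{align*}
  H'(u)&=-\int(a_u+b_u)\sqrt{p_uq_u}\dd\mu
   =\frac12\int(a_u+b_u)\big(\sqrt{p_u}-\sqrt{q_u}\big)^2\dd\mu\\
  &\leq\int G\big(\sqrt{p_u}-\sqrt{q_u}\big)^2\dd\mu.
\end{align*}
Where $H(u)>0$, we apply Jensen's inequality to the probability density
$(\sqrt{p_u}-\sqrt{q_u})^2/H(u)$. With \eqref{eq_expmom}, this gives
\[
  \exp\Big(\delta\,\frac{H'(u)}{H(u)}\Big)
  \leq\frac1{H(u)}\int e^{\delta G}\big(\sqrt{p_u}-\sqrt{q_u}\big)^2\dd\mu\leq\frac C{H(u)}.
\]

\textit{Step 4.} We conclude as in Osgood's uniqueness criterion. The last inequality says that
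$e^{u/\delta}\ln(C/H(u))$ is increasing on every interval on which $H$ is positive. Suppose that
$H(v)>0$ for some $v\in(0,\delta]$. Since $H(0)=0$, there is a last zero $u_0$ of $H$ before
$v$. The above function is increasing on $(u_0,v]$, yet it tends to $+\infty$ as
$u\downarrow u_0$. This is impossible, and hence $H=0$ on $[0,\delta]$.
\end{proof}

We return to an interval $\Theta$. For the sample mean, each light-tailed distribution
generates one natural exponential family. Our last result extends this picture to every
estimator satisfying the axioms.

\begin{Cor}\label{Cor_foliation}
Let $M$ satisfy {\rm(a)--(e)}, and let $\psi$ be given by Lemma \ref{Lem_mon}. Let $P$ be
light-tailed for $\psi$ and centred at a point of $\Theta$. Then $P$ belongs to exactly one
family $(P_t)_{t\in\Theta}$ that comes from a unimodal model with MLE $M$ satisfying Cram\'er's
condition in some scale. This family has densities of the form \eqref{eq_form}.
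\end{Cor}

\begin{proof}
Existence was shown in the proof of Theorem \ref{Thm_main}. Take two such models, with scales
$W_1$ and $W_2$. Both satisfy Cram\'er's condition in the scale $W_1+W_2$, whose metric makes
$\Theta$ isometric to an interval. Put $E_n:=\{M_n\in\Theta\}$, and replace $M_n$ by a fixed
point of $\Theta$ outside $E_n$. By \eqref{eq_cons}, the hypotheses of Theorem \ref{Thm_unique}
hold, and so the two families coincide.
\end{proof}

\end{document}
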